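\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\MAT}{\mathsf}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rows}{rows}
\DeclareMathOperator{\VEC}{vec}

\title{A short proof of the regret bound for Thompson sampling\\ in linear quadratic mean-field teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gagrani2020} proposed a Thompson sampling algorithm for an unknown linear quadratic mean-field team with $|M|$ types of agents, and bounded its Bayesian regret at horizon $T$ by $\tilde{\mathcal O}(|M|^{1.5}\sqrt T)$. We give a short, self-contained proof of this bound. One argument covers both the mean-field and the relative components. It rests on a telescoping sum of episode lengths and on a single high-probability event. The posterior enters only through its definition as a conditional law, and no formula for it is needed. The constant depends on operator norms alone, and not on the dimensions or the number of agents.
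\end{abstract}

\section{Introduction}

Linear quadratic (LQ) systems are a basic test case for learning to control. Regret of order $\tilde{\mathcal O}(\sqrt T)$ at horizon $T$ has been obtained by optimism \citep{abbasi2011regret}, by certainty equivalence \citep{simchowitz2020}, and by Thompson sampling \citep{ouyang2017,abeille2018}. Here $\tilde{\mathcal O}$ suppresses powers of $\log T$. These bounds are polynomial in the dimension, so they deteriorate when a system is made up of many agents.

In a mean-field team \citep{arabneydi2016}, the agents interact only through averages. For this model, \citet{gagrani2020} introduced the algorithm \texttt{TSDE-MF}. Their main theorem bounds its regret by $\tilde{\mathcal O}(|M|^{1.5}d_x^{0.5}(d_x+d_u)\sqrt T)$, where $|M|$ is the number of types and $d_x,d_u$ are the state and control dimensions of one agent.

Their proof imports the single-agent theorem of \citet{ouyang2017} for the mean-field component and adapts its proof to the relative components. It uses a closed form for the posterior, a second-moment estimate for posterior samples, a grouping of episodes into macro-episodes, and mixed moments of powers and logarithms of the maximal state. Later work relaxes the stability assumption \citep{gagrani2021} and treats networks \citep{sudhakara2021} and continuous-time games \citep{cohen2026}. We know of no shorter proof of the mean-field theorem.

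Our main contribution is a proof that needs none of these ingredients. The regret is bounded by the number of episodes plus a sum of prediction errors, and one log-determinant controls both. For the episodes, this takes a telescoping sum and the Cauchy--Schwarz inequality (Lemma~\ref{lem:episodes}). For the prediction errors, it takes one confidence set (Lemma~\ref{lem:event}). This proves the theorem for up to $\exp(T^8)$ agents of each type. Beyond that size the argument leaves a factor that is doubly logarithmic in the population, and the appendix removes it.

Several tools are borrowed. The Bellman decomposition comes from \citet{abbasi2011regret} and \citet{ouyang2017}, and the latter also weight each episode by its maximal length. Transferring a confidence set from the parameter to a posterior sample is due to \citet{russo2014} and \citet{osband2013}. We build the set by the method of mixtures \citep{delapena2009,abbasi2011improved}, in the operator-norm form of \citet{sarkar2019}. The determinant estimates are standard \citep{abbasi2011improved}. All of these steps are proved below. The episode count and the argument for large populations are, as far as we know, new.

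Remarks~\ref{rem:posterior} and~\ref{rem:noise} address two points where the original statement needs care. In particular, we analyze sampling from the posterior as \citet{gagrani2020} define it. We claim nothing for their Gaussian update in cases where it differs from that posterior.

\section{Background on mean-field teams}

\subsection{Mean-field teams model}

\paragraph{Agents and their averages:}
Each type $m\in M$ has a set $N^m$ of $n$ agents. Agent $i$ has state $x^i_t\in\mathbb R^{d_x}$ and control $u^i_t\in\mathbb R^{d_u}$. The averages over $N^m$ are $\bar x^m_t$ and $\bar u^m_t$. Stacking them over $m$ gives $\bar{\bm x}_t$ and $\bar{\bm u}_t$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_{\MAT S}^2=x^\top\MAT Sx$.

\paragraph{Dynamics and cost:}
For $i\in N^m$,
\begin{equation}\label{eq:team}
x^i_{t+1}=\MAT A^mx^i_t+\MAT B^mu^i_t+\MAT D^m\bar{\bm x}_t+\MAT E^m\bar{\bm u}_t+w^i_t+v^m_t .
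\end{equation}
The local noises $w^i_t\sim\cN(0,\sigma_w^2I)$, with $\sigma_w>0$, are independent. The term $v^m_t\sim\cN(0,(\sigma_v^2+\sigma_{v^0}^2)I)$ combines the type-level and global noises. The vectors $(v^m_t)_{m\in M}$ are Gaussian and i.i.d.\ in time, with any correlation between types. The initial states $x^i_1\sim\cN(0,\MAT X^i_1)$ are independent. The local noises, the common noises, the initial states and the unknown matrices in \eqref{eq:team} are mutually independent. The cost at time $t$ is
\[
c_t=\|\bar{\bm x}_t\|^2_{\bar{\MAT Q}}+\|\bar{\bm u}_t\|^2_{\bar{\MAT R}}
+\sum_{m\in M}\frac1n\sum_{i\in N^m}\bigl(\|x^i_t\|^2_{\MAT Q^m}+\|u^i_t\|^2_{\MAT R^m}\bigr).
\]

\paragraph{Performance criterion:}
Let $J^*$ be the optimal average cost when the matrices are known. The Bayesian regret is $R(T)=\E\bigl[\sum_{t=1}^Tc_t-TJ^*\bigr]$, where the expectation includes the prior.

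\subsection{Planning solution}

Averaging \eqref{eq:team} within each type, and subtracting the averages, produces $|M|+1$ \emph{components}. Each consists of one or more copies of a system
\begin{equation}\label{eq:component}
x^i_{t+1}=\theta^\top z^i_t+\omega^i_t,\qquad z^i_t=\VEC(x^i_t,u^i_t),\qquad \omega^i_t\sim\cN(0,\MAT W),
\end{equation}
with cost $c(x,u)=\|x\|^2_{\MAT Q}+\|u\|^2_{\MAT R}$. All diagonal entries of $\MAT W$ have the same value $\sigma^2$.
\begin{itemize}
\item The \emph{mean-field} component has one copy, with state $\bar{\bm x}_t$ and control $\bar{\bm u}_t$. Its parameter is
\[
\theta^\top=[\diag(\MAT A^m)+\rows(\MAT D^m),\ \diag(\MAT B^m)+\rows(\MAT E^m)].
\]
Here $\MAT Q=\diag(\MAT Q^m)+\bar{\MAT Q}$, $\MAT R=\diag(\MAT R^m)+\bar{\MAT R}$, and $\sigma^2=\bar\sigma^2:=\sigma_w^2/n+\sigma_v^2+\sigma_{v^0}^2$.
\item The \emph{relative} component of type $m$ has $n$ copies, with states $x^i_t-\bar x^m_t$ and controls $u^i_t-\bar u^m_t$. Here $\theta^\top=[\MAT A^m,\MAT B^m]$, $\MAT Q=\MAT Q^m$, $\MAT R=\MAT R^m$, and $\MAT W=\breve\sigma^2I$ with $\breve\sigma^2:=(1-1/n)\sigma_w^2$.
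\end{itemize}
The team cost $c_t$ is the sum over components of the average cost of their copies. We assume the following for every component.
\begin{description}
\item[(A1)] $\MAT Q$ and $\MAT R$ are positive definite.
\item[(A2)] The system is stabilizable.
\end{description}
For a stabilizable parameter $\phi$, the Riccati equation has a solution $\MAT S(\phi)\succ0$, which satisfies
\begin{equation}\label{eq:riccati}
\|x\|^2_{\MAT S(\phi)}=\min_u\bigl\{c(x,u)+\|\phi^\top\VEC(x,u)\|^2_{\MAT S(\phi)}\bigr\}.
\end{equation}
The minimizer is linear in $x$, and we write it as $u=\MAT L(\phi)x$. Put $J(\phi)=\Tr(\MAT W\MAT S(\phi))$.

\begin{theorem}[\citealp{arabneydi2016}]\label{thm:planning}
Under \textup{(A1)} and \textup{(A2)}, $J^*$ is the sum of $J(\theta)$ over the $|M|+1$ components.
\end{theorem}

\section{Learning for mean-field teams}

\texttt{TSDE-MF} runs one actor for each component. Every agent applies the sum of its mean-field and relative controls. We describe one actor, in the notation of \eqref{eq:component}.

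\paragraph{Prior and posterior beliefs:}
The assumptions on the mean-field and relative priors have the same form.
\begin{description}
\item[(A3)--(A4)] The prior on $\theta$ is the restriction to a compact set $\Theta$ of a Gaussian law with independent columns of covariance $\Sigma_1\succ0$.
\end{description}
At time $t$, the actor selects a copy $j_t$, breaking ties by a fixed rule, and updates $\Sigma_t$:
\begin{equation}\label{eq:select}
j_t\in\arg\max_i\|z^i_t\|^2_{\Sigma_t},\qquad
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\sigma^{-2}z^{j_t}_t(z^{j_t}_t)^\top .
\end{equation}
Let $\cH_t$ be generated by the selected transitions $(z^{j_s}_s,x^{j_s}_{s+1})$, $s<t$. The posterior is
\begin{equation}\label{eq:posterior}
p_t=\PR(\theta\in\cdot\mid\cH_t).
\end{equation}

\paragraph{The Thompson sampling algorithm:}
Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$. Here $t_1=1$, $T_0=1$, and
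\begin{equation}\label{eq:stop}
t_{k+1}=\min\bigl\{t>t_k:\ t-t_k>T_{k-1}\ \text{ or }\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\bigr\}.
\end{equation}
The actor draws $\theta_k\sim p_{t_k}$ and applies $u^i_t=\MAT L(\theta_k)x^i_t$ to all copies throughout the episode.

\paragraph{Regret bounds:}
The last assumption concerns stability.
\begin{description}
\item[(A5)] For some $\delta<1$, every component satisfies $\|\MAT A+\MAT B\MAT L(\phi)\|\le\delta$ for all $[\MAT A,\MAT B]^\top,\phi\in\Theta$.
\end{description}
Let $\kappa\ge1$ bound $\|\phi\|$, $\|\MAT S(\phi)\|$, $\|\MAT L(\phi)\|$, $\|\Sigma_1\|$ and $\|\Sigma_1^{-1}\|$ for all components and all $\phi\in\Theta$. Let it also bound every $\|\MAT X^i_1\|/\sigma_w^2$. Such a $\kappa$ exists by continuity and compactness. Throughout, $C$ denotes a constant that depends only on $(\delta,\kappa)$ and may change from line to line.

\begin{theorem}\label{thm:main}
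Let $\bar{\MAT W}$ be the mean-field noise covariance and let $\bar\nu=\|\bar{\MAT W}\|/\bar\sigma^2$. Under \textup{(A1)--(A5)}, for all $n\ge1$ and $T\ge2$, the regret of \textup{\texttt{TSDE-MF}} satisfies
\[
R(T)\le C\bigl(\sqrt{\bar\nu}\,\bar\sigma^2|M|^{1.5}+\breve\sigma^2|M|\bigr)\,d_x^{0.5}(d_x+d_u)\sqrt T\log^2T .
\]
\end{theorem}

\citet{gagrani2020} work with $\bar{\MAT W}=\bar\sigma^2I$. Then $\bar\nu=1$, and this is the bound in their Theorem~2.

\begin{remark}\label{rem:posterior}
\citet{gagrani2020} define the posterior by \eqref{eq:posterior}. Their Lemma~1 identifies it with a truncated Gaussian given by least-squares recursions, and their pseudocode uses those recursions. Their proof needs both descriptions. Ours needs only \eqref{eq:posterior}, and it holds for any prior on $\Theta$.

The distinction matters for a relative actor with $n\ge3$. The state of a newly selected agent results from transitions that are not recorded in $\cH_t$. It can therefore carry information about $\theta$ that the recursions omit. Where the two laws differ, neither the original proof nor ours covers sampling from the Gaussian one.
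\end{remark}

\begin{remark}\label{rem:noise}
If one global noise vector is shared by several types, then $\bar{\MAT W}$ is not diagonal and $\bar\nu=1+(|M|-1)\sigma_{v^0}^2/\bar\sigma^2$. We do not claim that $\sqrt{\bar\nu}$ can then be dropped while $C$ stays free of the dimension. However, $\bar\nu\le|M|\le\Tr\MAT S(\theta)/\lambda_{\min}(\MAT Q)$ for the mean-field component. So the factor is absorbed if the constant may depend on the cost matrices and, as in the original analysis, on $\sup_\Theta\Tr\MAT S$.
\end{remark}

\section{Regret analysis}\label{sec:analysis}

Fix a component. Let $r$ and $d$ be the dimensions of $x^i_t$ and $z^i_t$, and let $\nu=\|\MAT W\|/\sigma^2\ge1$. From now on $n$ is the number of copies, so $n=1$ for the mean-field component. A relative component with one copy is identically zero and can be ignored. Dividing states and controls by $\sigma$ divides the costs by $\sigma^2$ and leaves $\Sigma_t$ unchanged. We may therefore take $\sigma=1$, and then each $x^i_1$ has covariance at most $\kappa I$.

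By Theorem~\ref{thm:planning}, it is enough to show that every copy $i$ satisfies
\begin{equation}\label{eq:goal}
R^i(T):=\E\Bigl[\sum_{t=1}^Tc(x^i_t,u^i_t)-TJ(\theta)\Bigr]\le C\sqrt{\nu r}\,d\sqrt T\log^2T .
\end{equation}
Indeed, $(r,d,\nu)$ equals $(|M|d_x,\,|M|(d_x+d_u),\,\bar\nu)$ for the mean-field component and $(d_x,\,d_x+d_u,\,1)$ for each of the $|M|$ relative ones.

Let $\cF_t$ be generated by the parameters, the initial states, the noises before time $t$ and the samples drawn up to time $t$. The noises at time $t$ are independent of $\cF_t$.

\paragraph{Size of the state:}
By (A5), $\E\|x^i_{t+1}\|^2\le\delta^2\E\|x^i_t\|^2+r$. By \eqref{eq:riccati}, $c(x^i_t,u^i_t)\le\kappa\|x^i_t\|^2$. Hence $R^i(T)\le CrT$, which gives \eqref{eq:goal} when $T\le Cd$. So assume that $T\ge d$ and that $T$ exceeds a sufficiently large constant.

Let $X_i=\sqrt r+\max_{t\le T+1}\|x^i_t\|$. By (A5) and induction,
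\[
\max_{t\le T+1}\|x^i_t\|\le(1-\delta)^{-1}\max\{\|x^i_1\|,\|\omega^i_1\|,\dots,\|\omega^i_T\|\}.
\]
A union bound over the $r(T+1)$ Gaussian coordinates on the right gives
\begin{equation}\label{eq:tail}
\PR\bigl(X_i^2>Cr(\log T+y)\bigr)\le e^{-y},\qquad y\ge0.
\end{equation}
Integrating over $y\ge\log T$ gives $\E(X_i^2-2Cr\log T)_+\le Cr/T$. Consequently,
\begin{equation}\label{eq:weight}
\E[X_i^2Y]\le Cr\log T\cdot\E[Y]\qquad\text{for every random variable }1\le Y\le CT .
\end{equation}

\paragraph{Episodes and samples:}
Let $K$ be the number of episodes started by time $T$. Cut the last one at the horizon by setting $t_{K+1}=T+1$, and put $T_{K+1}=0$. For $1\le k\le K+1$, define the \emph{allowance} $\tau_k=T_{k-1}+1$ and the \emph{shortfall} $s_k=\tau_k-T_k$. By \eqref{eq:stop} we have $s_k\ge0$, and telescoping gives
\begin{equation}\label{eq:shortfall}
\sum_{k=1}^{K+1}s_k=K+2 .
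\end{equation}

We may imagine that a fresh sample $\phi_t\sim p_t$ is drawn at every time, with $\theta_k=\phi_{t_k}$. Given $\cH_t$, the variables $\theta$ and $\phi_t$ are i.i.d. Moreover, $\cH_t$ determines whether an episode starts at $t$, and its allowance if so. Summing over $t\le T$ shows that, for bounded measurable $f$,
\begin{equation}\label{eq:swap}
\E\sum_{k=1}^K\tau_kf(\theta,\theta_k)=\E\sum_{k=1}^K\tau_kf(\theta_k,\theta).
\end{equation}

\paragraph{Regret decomposition:}
Write $\MAT S_k=\MAT S(\theta_k)$. Whenever $t$ and $k$ appear together, $k$ is the episode containing $t$. By \eqref{eq:riccati} and \eqref{eq:component},
\[
c(x^i_t,u^i_t)=\|x^i_t\|^2_{\MAT S_k}-\|\theta_k^\top z^i_t\|^2_{\MAT S_k},\qquad
\E\bigl[\|x^i_{t+1}\|^2_{\MAT S_k}\mid\cF_t\bigr]=\|\theta^\top z^i_t\|^2_{\MAT S_k}+J(\theta_k).
\]
Combining these identities and summing over $t$, we get
\begin{align*}
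R^i(T)={}&\E\sum_{k=1}^KT_k\bigl(J(\theta_k)-J(\theta)\bigr)
+\E\sum_{k=1}^K\bigl(\|x^i_{t_k}\|^2_{\MAT S_k}-\|x^i_{t_{k+1}}\|^2_{\MAT S_k}\bigr)\\
&+\E\sum_{t=1}^T\bigl(\|\theta^\top z^i_t\|^2_{\MAT S_k}-\|\theta_k^\top z^i_t\|^2_{\MAT S_k}\bigr).
\end{align*}
By \eqref{eq:swap}, the first term equals $\E\sum_{k\le K}s_k(J(\theta)-J(\theta_k))$. Since $0\le J\le\kappa r$, it is at most $\kappa r\,\E[K+2]$ by \eqref{eq:shortfall}. The second term is at most $\kappa\,\E[KX_i^2]$.

For the third term, let $e^i_t=\|(\theta-\theta_k)^\top z^i_t\|$. Both $\theta^\top z^i_t$ and $\theta_k^\top z^i_t$ have norm at most $X_i$ by (A5). So each summand is at most $2\kappa X_ie^i_t$, and $e^i_t\le2X_i$. Using $X_i\ge\sqrt r$ and then \eqref{eq:weight}, we obtain
\begin{equation}\label{eq:reduction}
R^i(T)\le C\,\E[X_i^2Y_i]\le Cr\log T\cdot\E[Y_i],\qquad
Y_i:=K+\sum_{t=1}^T\min\bigl\{1,\,e^i_t/\sqrt r\bigr\}\le2T .
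\end{equation}

Both parts of $Y_i$ are controlled by one quantity. Let $g_t=\max_i\|z^i_t\|^2_{\Sigma_t}$. The rank-one update \eqref{eq:select} gives $\det\Sigma_t=(1+g_t)\det\Sigma_{t+1}$, so
\begin{equation}\label{eq:gamma}
\gamma:=\log_2\frac{\det\Sigma_1}{\det\Sigma_{T+1}}=\sum_{t=1}^T\log_2(1+g_t)\ge\sum_{t=1}^T\min\{1,g_t\}.
\end{equation}

\begin{lemma}\label{lem:episodes}
On every sample path, $\sum_{k=1}^{K+1}s_k^2\le5T$ and $K\le\sqrt{5T(\gamma+2)}$.
\end{lemma}

\begin{proof}
We have $s_k^2\le\tau_k^2-T_k^2=T_{k-1}^2-T_k^2+2T_{k-1}+1$. The right side sums to $2T+K+4\le5T$. If $k<K$ and $s_k>0$, then the determinant was halved during episode $k$. So at most $\gamma+2$ shortfalls are nonzero. Now apply the Cauchy--Schwarz inequality to \eqref{eq:shortfall}.
\end{proof}

\begin{lemma}\label{lem:event}
Let $\ell=\log(T+\log n)$. With probability at least $1-5/T$, for all copies $i$ and all $t\le T$,
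\[
X_i^2\le Cr\log(nT),\qquad \gamma\le Cd\ell,\qquad (e^i_t)^2\le C\nu d\ell\,g_t .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail} with $y=\log(nT^2)$, the first bound holds for all $i$ except with probability $T^{-2}$. It implies $2^\gamma\le(1+\kappa\sum_t\|z^{j_t}_t\|^2)^d\le(1+CT^2\log(nT))^d$, which gives the second bound.

Fix $t$ and let $Z_t=\sum_{s<t}z^{j_s}_s(\omega^{j_s}_s)^\top$. Since $j_s$ is $\cF_s$-measurable, $\omega^{j_s}_s$ has law $\cN(0,\MAT W)$ given $\cF_s$. For a unit vector $v\in\mathbb R^r$ and any $a\in\mathbb R^d$, successive conditioning therefore gives
\[
\E\exp\Bigl(\nu^{-1/2}a^\top Z_tv-\tfrac12a^\top(\Sigma_t^{-1}-\Sigma_1^{-1})a\Bigr)\le1 .
\]
Integrate over $a\sim\cN(0,\Sigma_1)$ and use $\det\Sigma_t\ge2^{-\gamma}\det\Sigma_1$ to get
\[
\E\Bigl[2^{-\gamma/2}\exp\bigl(\|\Sigma_t^{1/2}Z_tv\|^2/(2\nu)\bigr)\Bigr]\le1 .
\]
The unit sphere has a $\frac12$-net of at most $5^r$ points, and an operator norm is at most twice the maximum over this net. By Markov's inequality, except with probability $T^{-2}$,
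\[
\|\Sigma_t^{1/2}Z_t\|^2\le4\nu\bigl(\gamma+2\log(5^rT^2)\bigr).
\]

The estimate $\hat\theta_t=\Sigma_t\sum_{s<t}z^{j_s}_s(x^{j_s}_{s+1})^\top$ satisfies $\hat\theta_t-\theta=\Sigma_t(Z_t-\Sigma_1^{-1}\theta)$, and $\|\Sigma_t^{1/2}\Sigma_1^{-1}\theta\|\le C$. Hence, except with probability $2T^{-2}$, the parameter $\theta$ lies in the set
\[
\bigl\{\phi:\ \|\Sigma_t^{-1/2}(\phi-\hat\theta_t)\|^2\le C\nu d\ell\bigr\}.
\]
This set is determined by $\cH_t$, so $\phi_t$ lies in it with the same probability. By a union bound over $t$, except with probability $4/T$ we have $\|\Sigma_{t_k}^{-1/2}(\theta-\theta_k)\|^2\le C\nu d\ell$ for all $k\le K$.

Finally, during episode $k$ the eigenvalues of $\Sigma_t^{-1/2}\Sigma_{t_k}\Sigma_t^{-1/2}$ are at least $1$, and their product is at most $2$ by \eqref{eq:stop}. Thus $\Sigma_{t_k}\preceq2\Sigma_t$, and
\[
(e^i_t)^2\le\|\Sigma_{t_k}^{-1/2}(\theta-\theta_k)\|^2\,\|z^i_t\|^2_{\Sigma_{t_k}}\le C\nu d\ell\,g_t .\qedhere
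\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $r\le d$. On the event of Lemma~\ref{lem:event},
\[
\min\{1,e^i_t/\sqrt r\}\le C\sqrt{\nu d\ell/r}\,\sqrt{\min\{1,g_t\}} .
\]
On this event, Lemma~\ref{lem:episodes}, the Cauchy--Schwarz inequality and \eqref{eq:gamma} give
\[
Y_i\le\sqrt{5T(\gamma+2)}+C\sqrt{\nu d\ell/r}\,\sqrt{T\gamma}\le Cd\ell\sqrt{\nu T/r}.
\]
The complement of the event contributes at most $2T\cdot5/T=10$ to $\E[Y_i]$. By \eqref{eq:reduction},
\begin{equation}\label{eq:loglog}
R^i(T)\le C\sqrt{\nu r}\,d\sqrt T\,\log T\,\log(T+\log n).
\end{equation}
This proves \eqref{eq:goal} when $\log n\le T^8$, and in particular for the mean-field component. Appendix~\ref{app:large} treats $\log n>T^8$.
\end{proof}

\section{Conclusion}

The regret bound for \texttt{TSDE-MF} follows from the symmetry between the parameter and its posterior sample, one count of episodes, and one confidence set. Measuring that set in operator norm gives the exponent of $|M|$ with a dimension-free constant. It remains open whether the same bound holds when the relative actors sample from the Gaussian law of Remark~\ref{rem:posterior} instead of the conditional law.

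\appendix

\section{Appendix: Very large populations}\label{app:large}

The dependence on $n$ in \eqref{eq:loglog} arises because the selected state is an extreme of $n$ states. \citet{gagrani2020} do not encounter it because they apply a moment bound for a fixed agent to the random agent $j_t$. \citet{sudhakara2021} allow logarithmic factors in $n$. Here we remove the dependence, using the fact that large states also make the observations very accurate.

Consider a relative component, so $\nu=1$, with $\Lambda:=\log n>T^8$. As in Section~\ref{sec:analysis}, $\sigma=1$, $T\ge d$, and $T$ is large. Note that $\ell\le2\log\Lambda$. Let $\MAT L_k=\MAT L(\theta_k)$ and define the true and sampled closed-loop matrices
\[
\MAT H_k=\theta^\top\rows(I,\MAT L_k),\qquad \tilde{\MAT H}_k=\theta_k^\top\rows(I,\MAT L_k).
\]
Put $\epsilon_k=\|\MAT H_k-\tilde{\MAT H}_k\|\le2$.

\begin{lemma}\label{lem:large}
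If $\Lambda>T^8$, then $\E\sum_{k=1}^K\tau_k\epsilon_k\le C\sqrt{dT}$.
\end{lemma}

\begin{proof}
Form $\lfloor n/2\rfloor$ disjoint pairs of agents $(i,i')$. Fix a unit vector $v$ and a time $2\le t\le T$. The average noise cancels within each pair. So, given $\cF_{t-1}$, the variables $v^\top(x^i_t-x^{i'}_t)$ are independent Gaussians of variance at least $2$. Each has modulus at least $\sqrt\Lambda$ with probability at least $\PR(\cN(0,2)\ge\sqrt\Lambda)\ge n^{-1/2}$. The probability that none does is at most $e^{-\sqrt n/3}$.

Take a union bound over $t$ and over a $(1/\Lambda)$-net of unit vectors. The total failure probability is at most $T(3\Lambda)^re^{-\sqrt n/3}\le1/T$, because $r\le T\le\Lambda$ and $\sqrt n=e^{\Lambda/2}$. On the event of Lemma~\ref{lem:event}, moving $v$ to the net changes $v^\top x^i_t$ by at most $C\sqrt{r\Lambda}/\Lambda\le C$. Hence, with probability at least $1-6/T$, that event holds and
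\[
\max_i|v^\top x^i_t|\ge\sqrt\Lambda/3\qquad\text{for all unit }v\text{ and all }2\le t\le T .
\]

Work on this event. For $k\ge2$, take $v$ to be a top right singular vector of $\MAT H_k-\tilde{\MAT H}_k$. Then
\[
\epsilon_k^2\Lambda/9\le\max_i(e^i_{t_k})^2\le Cd\,g_{t_k}\log\Lambda .
\]
Call an episode $k\ge2$ \emph{bad} if $\epsilon_k>T^{-1/2}$. A bad episode has $g_{t_k}\ge\Lambda/(CT^2\log\Lambda)\ge\sqrt\Lambda$. It therefore contributes at least $\frac12\log_2\Lambda$ to $\gamma\le Cd\log\Lambda$, so there are at most $Cd$ bad episodes. It also ends after one step by \eqref{eq:stop}, so $\tau_k=s_k+1$. By Lemma~\ref{lem:episodes} and the Cauchy--Schwarz inequality, the allowances of the bad episodes sum to at most $C\sqrt{dT}$.

Since $\tau_1=2$ and $\sum_{k\le K}\tau_k\le2T$, the other episodes contribute at most $4+2\sqrt T$ to $\sum_k\tau_k\epsilon_k$. The complement of the event contributes at most $4T\cdot6/T$ to its expectation.
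\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} when $\Lambda>T^8$]
Let $\MAT S=\MAT S(\theta)$ and $\MAT G_k=\MAT Q+\MAT L_k^\top\MAT R\MAT L_k+\MAT H_k^\top\MAT S\MAT H_k-\MAT S$. Equation \eqref{eq:riccati} for $\theta$ shows that $\MAT G_k\succeq0$. The same equation for $\theta_k$ shows that
\[
\MAT G_k=(\MAT S_k-\MAT S)-\MAT H_k^\top(\MAT S_k-\MAT S)\MAT H_k
+\bigl(\MAT H_k^\top\MAT S_k\MAT H_k-\tilde{\MAT H}_k^\top\MAT S_k\tilde{\MAT H}_k\bigr).
\]
The last term has norm at most $2\kappa\epsilon_k$. Let $f(\theta,\phi)=\max\{0,\lambda_{\max}(\MAT S(\theta)-\MAT S(\phi))\}$. The display and $\MAT G_k\succeq0$ give
\[
f(\theta,\theta_k)\le\delta^2f(\theta,\theta_k)+2\kappa\epsilon_k,\qquad
\|\MAT G_k\|\le2f(\theta,\theta_k)+2f(\theta_k,\theta)+2\kappa\epsilon_k .
\]
By \eqref{eq:swap} and Lemma~\ref{lem:large}, it follows that $\E\sum_{k\le K}\tau_k\|\MAT G_k\|\le C\sqrt{dT}$. Finally, the definition of $\MAT G_k$ gives the classical identity
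\[
c(x^i_t,u^i_t)-J(\theta)=\|x^i_t\|^2_{\MAT G_k}+\|x^i_t\|^2_{\MAT S}-\E\bigl[\|x^i_{t+1}\|^2_{\MAT S}\mid\cF_t\bigr].
\]
Summing over $t$ and applying \eqref{eq:weight},
\[
R^i(T)\le\E\Bigl[X_i^2\Bigl(\kappa+\sum_{k=1}^K\tau_k\|\MAT G_k\|\Bigr)\Bigr]\le Cr\sqrt{dT}\log T .
\]
Since $r\le d$, this implies \eqref{eq:goal}.
\end{proof}

\end{document}
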